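# Information Projections and Conditional Limit Theorems for Irreducible Markov Chains on General Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract—** We describe how a Markov chain behaves when its sample averages are conditioned to take unlikely values. The chain is only assumed to be irreducible and aperiodic on a Polish alphabet, and the function being averaged may be unbounded. The averages are constrained to a convex set with an interior point of finite entropy, and the final state is pinned to a suitable small set. For every such problem we construct an *information projection*. This is a transition kernel that satisfies Csiszár's Pythagorean inequality and, from almost every initial state, approximates the conditioned chain to within $o(n)$ in relative entropy. Our main result concerns finitely many linear inequalities. Unless some entropy-minimizing sequence loses all of its mass, the first $k$ steps of the conditioned chain converge in total variation to those of the projected chain, in measure with respect to the initial state. No spectral gap, compactness, moment or lattice condition is needed, and the minimal entropy need not be attained. The hypothesis holds for every geometrically ergodic chain when the exponent of the event is below an explicit threshold. An example shows that it cannot be dropped.

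## I. INTRODUCTION

Markov Chain Monte Carlo (MCMC) estimates the mean of a function $F$ by the averages
$$\Gamma_n(F):=\frac1n\sum_{i=0}^{n-1}F(\Phi_i)$$
along a Markov chain $\mathbf\Phi$ with transition kernel $P$. There are two basic questions about an error event such as $\{\Gamma_n(F)\ge r\}$: how unlikely it is, and what the chain looks like when it occurs.

For independent and identically distributed (i.i.d.) samples, Csiszár [5] answered both questions on arbitrary alphabets. A convex constraint determines one distribution, the *generalized I-projection*, even when the entropy minimization in Sanov's theorem has no solution. Under an interior-point condition, the conditioned samples behave like independent draws from this distribution.

For Markov chains the theory is less complete. Csiszár, Cover and Choi [6] treat finite alphabets, Bolthausen and Schmock [2] uniformly ergodic chains, and Schroeder [17] compact alphabets. Meda and Ney [13] obtain a conditional limit on general spaces under additional hypotheses on the chain. The "driven process" of Chetrite and Touchette [4] is built from a tilted kernel with a spectral gap. Geometric ergodicity provides such a gap for small tilts of bounded functions [11], but not in general. Even the large deviations principle can fail for well-behaved chains [1], [3].

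Our starting point is the work of Kontoyiannis, Lastras-Montaño and Meyn [10], who showed that the first step of Csiszár's argument applies to arbitrary chains. They bound the probability of finitely many inequalities $\Gamma_n(F_j)\ge r_j$, with the final state pinned to a set $B$, by the entropy of a nearly stationary bivariate measure. Such events include the errors of their "shadow function" criterion, in which an estimate is accepted only if a second average passes a screening test; see also [12]. They also point out that information-theoretic methods for Markov chains have been largely confined to finite alphabets.

Here we extend the rest of Csiszár's argument to irreducible, aperiodic chains. Throughout, the constraint is convex and has an interior point of finite entropy, and the final state is pinned as described in Section II. We obtain three results.

1) There is always a projected kernel $P^*$. From almost every initial state, the conditioned chain is within $o(n)$ of the $P^*$-chain in relative entropy (Theorem 2.1).

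2) At a typical time, the law of the conditioned chain consists of a multiple of the stationary law of $P^*$ and a part that escapes from every small set of $P^*$ (Theorem 2.5). Such escape does not occur for i.i.d. samples.

3) For finitely many linear inequalities, the initial steps of the conditioned chain converge to those of $P^*$, in measure over the initial state, provided that no entropy-minimizing sequence escapes completely (Theorem 3.2).

The third result is the main one. In the i.i.d. case it follows from the first by exchangeability. A general chain has no such symmetry, and an $o(n)$ entropy bound says nothing about any fixed time. We replace exchangeability by a switching argument, which converts a fixed change at the start of the path into a change at one of order $n$ locations in its interior.

## II. GENERAL BOUNDS AND THE MARKOV I-PROJECTION

Let $\mathsf X$ be a Polish space, and write $\mathsf P_x$ or $\mathsf P_\mu$ for the law of the chain with initial state $x$ or initial law $\mu$. We assume that $P$ is *$\psi$-irreducible and aperiodic*: for some probability measure $\psi$, if $\psi(A)>0$ and $x\in\mathsf X$, then $P^n(x,A)>0$ for all large $n$. We take $\psi$ maximal, so that $\psi P\ll\psi$. "Almost every" refers to $\psi$.

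A set $C$ is *small* if $P^m(x,\cdot)\ge a\nu$ on $C$, for some $m\geq1$, $a>0$ and probability measure $\nu$. We use the following standard facts [14, Prop. 4.2.3 and Thms. 5.2.2, 10.4.9, 13.3.4].

- Every nonempty absorbing set has $\psi$-measure one.
- There is a small set of positive $\psi$-measure.
- An invariant probability measure $\pi$, if there is one, is unique and equivalent to $\psi$. It satisfies $\|P^n(x,\cdot)-\pi\|\to0$ for a.e. $x$, and the stationary chain is ergodic.

Here $\|\cdot\|$ is the $L^1$ norm. These facts also apply to any kernel whose rows are equivalent to those of $P$.

Let $F$ be a measurable map from $\mathsf X$ to a separable Banach space, and put $P_M(x,dy)=\mathbb I\{\|F(x)\|\le M\}P(x,dy)$. Call a set *$F$-small* if it satisfies the definition of a small set with $P_M$ in place of $P$, for some $M$. When $F$ is bounded, these are just the small sets. Lemma 2.2 shows that there are always $F$-small sets of $\psi$-measure close to one.

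For a bivariate probability measure $\gamma$ with marginals $\gamma^1,\gamma^2$, define
$$I(\gamma)=H(\gamma\|\gamma^1\odot P),\qquad(\gamma^1\odot P)(dx,dy)=\gamma^1(dx)P(x,dy),$$
where $H$ is relative entropy. Let $\mathcal S$ be the set of $\gamma$ such that
$$\gamma^1=\gamma^2\ll\psi,\qquad\gamma^1(\|F\|)<\infty,\qquad I(\gamma)<\infty.$$
Both $\mathcal S$ and $I$ are convex. We abbreviate $\gamma^1(F)$ to $\gamma(F)$.

For a convex Borel set $K$, the event of interest and its exponent are
$$\mathcal E_n=\{\Gamma_n(F)\in K,\ \Phi_n\in B\},\qquad I_K=\inf\{I(\gamma):\gamma\in\mathcal S,\ \gamma(F)\in K\}.$$
We write $\mathsf Q_{n,x}=\mathsf P_x(\,\cdot\mid\mathcal E_n)$, defined arbitrarily if $\mathsf P_x(\mathcal E_n)=0$. Our standing assumption is:

**(A)** *The set $B$ is $F$-small with $\psi(B)>0$, and some $\gamma_0\in\mathcal S$ has $\gamma_0(F)$ in the interior of $K$.*

### A. The Projection Theorem

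Given a measurable $g:\mathsf X\to\mathbb R$, call $h:\mathsf X\to(0,\infty]$ *subinvariant for $g$* if $h\not\equiv\infty$ and $e^gPh\le h$. The set $\{h<\infty\}$ is then absorbing, and on it we define the kernel
$$P^h(x,dy)=P(x,dy)\,h(y)/Ph(x).$$
On the remaining null set we put $P^h=P$.

**Theorem 2.1:** Under (A), there is a function $h$, subinvariant for a continuous affine function of $F$, such that $h_B:=\inf_Bh>0$ and the kernel $P^*:=P^h$ has the following properties.

(i) For all $\gamma\in\mathcal S$ with $\gamma(F)\in K$,
$$I(\gamma)\ge I_K+H(\gamma\|\gamma^1\odot P^*).\tag{1}$$

(ii) For all $x$ and $n$, $\ \mathsf P_x(\mathcal E_n)\le (h(x)/h_B)\,e^{-nI_K}$.

(iii) For a.e. $x$, $\ n^{-1}\log\mathsf P_x(\mathcal E_n)\to-I_K$. Moreover, as laws of $(\Phi_0,\dots,\Phi_n)$,
$$\mathsf Q_{n,x}\le e^{\Delta_n}\mathsf P^*_x,\qquad\text{where }\Delta_n=o(n).\tag{2}$$

*Remark.* Logarithmic asymptotics of the kind in (iii) are known from the work of Ney and Nummelin [15] and de Acosta and Ney [7], [8]. Subinvariant functions come from the classical theory of irreducible kernels [16]. The point here is that one kernel satisfies (1) and (2), whether or not the infimum $I_K$ is attained.

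We need two elementary facts. First, let $\mathsf Q$ be any law of $(\Phi_0,\dots,\Phi_n)$ with initial marginal $\mu$, and let $\gamma$ be the average of its $n$ consecutive pair marginals. The chain rule and convexity give, as in the proof of [10, Thm. 2.2],
$$nI(\gamma)\le H(\mathsf Q\|\mathsf P_\mu).\tag{3}$$
Second, if $\gamma^1=\gamma^2$ and $u(y)-u(x)$ has a $\gamma$-integrable positive part, then it is integrable and
$$\int[u(y)-u(x)]\,d\gamma=0.\tag{4}$$
To see this, truncate $u$ and apply monotone convergence to the positive and negative parts.

**Lemma 2.2:** For every $\epsilon>0$ there are $m,M,a>0$ and a set $D$ with $\psi(D)\ge1-\epsilon$, such that $P_M^m(x,\cdot)\ge a\,\psi(\cdot\cap D)$ for all $x\in D$.

PROOF. Take a small set of positive $\psi$-measure, with minorizing measure $\nu$; necessarily $\nu\ll\psi$. For fixed $x$ and $k$, we have $P^t(x,\cdot)\gg\nu P^k$ for all large $t$. Also $\psi\ll\sum_k2^{-k}\nu P^k$. Hence the $\psi$-density of the absolutely continuous part of $P^t(x,\cdot)$ is positive on a set whose $\psi$-measure tends to one.

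Let $q(x,y)$ be the corresponding density for $P^t_M$. Choosing first $t$ and then $M$ large, the set $A=\{q\ge1/M\}$ has $\psi\otimes\psi$-measure at least $1-\epsilon/6$. Let $D$ consist of the points at which both sections of $A$ have measure at least $2/3$. Then $\psi(D)\ge1-\epsilon$, and $\int q(x,z)q(z,y)\psi(dz)\ge1/(3M^2)$ for $x,y\in D$. Take $m=2t$. $\square$

**Lemma 2.3:** Let $h$ be subinvariant for $g$, and put $\chi=\log(h/(e^gPh))\ge0$. If $\gamma\in\mathcal S$ and $g\in L^1(\gamma^1)$, then
$$I(\gamma)=H(\gamma\|\gamma^1\odot P^h)+\gamma^1(g)+\gamma^1(\chi).$$

PROOF. The log-likelihood ratio of $P^h$ with respect to $P$ is
$$g(x)+\chi(x)+\log h(y)-\log h(x).\tag{5}$$
Its positive part is $\gamma$-integrable, because $I(\gamma)<\infty$ and its exponential has mean one under $\gamma^1\odot P$. Since $\chi\ge0$, identity (4) applies to $u=\log h$. Thus (5) is integrable, with mean $\gamma^1(g)+\gamma^1(\chi)$. $\square$

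**Proposition 2.4:** Let $K'$ be a nonempty convex Borel set and $B$ an $F$-small set. Suppose that, for some $\alpha,L\ge0$,
$$I(\gamma)+L\,\mathrm{dist}(\gamma(F),K')\ge\alpha\quad\text{for all }\gamma\in\mathcal S.$$
Then there are a continuous affine function $\ell$, with $\ell\ge\alpha$ on $K'$, and a function $h$ subinvariant for $\ell(F)$, with $h_B>0$. If $h(x)<\infty$, the $n$-step likelihood ratio satisfies
$$\frac{d\mathsf P^h_x}{d\mathsf P_x}\ge\frac{h_B}{h(x)}e^{n\alpha}\quad\text{on }\{\Gamma_n(F)\in K',\ \Phi_n\in B\}.\tag{6}$$
In particular, this event has probability at most $(h(x)/h_B)e^{-n\alpha}$.

PROOF. We first construct elements of $\mathcal S$ by closing paths into loops. By Lemma 2.2, fix $D$ such that $P_M^m(x,\cdot)\ge a\nu$ on $D$, where $\nu=\psi(\cdot\mid D)$. Let $\rho(x,\cdot)\le1/a$ be the density of $\nu$ with respect to $P_M^m(x,\cdot)$. For a continuous affine $\ell$, put $g=\ell(F)$ and
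$$w(x_0,\dots,x_n)=\mathbb I_D(x_n)\prod_{i<n}e^{g(x_i)}\mathbb I\{\|F(x_i)\|\le N\},\qquad Z=\mathsf E_\nu[w].$$
If $Z>0$ and $x\in D$, then
$$Z^{-1}\,\mathbb I\{\|F(\Phi_i)\|\le M,\ i<m\}\ \rho(x,\Phi_m)\ w(\Phi_m,\dots,\Phi_{m+n})$$
is a probability density with respect to $\mathsf P_x$. The resulting law $\mu$ of $\Phi_{m+n}$ does not depend on $x$, is carried by $D$, and satisfies $\mu\ll\psi$. If we draw $x$ from $\mu$, the average pair law $\gamma$ has equal marginals. By (3), it belongs to $\mathcal S$ and
$$(m+n)\,[I(\gamma)-\gamma^1(g)]\le c-\log Z,\tag{7}$$
where $c=\log(1/a)+m\sup_{\|v\|\le M}|\ell(v)|$.

Next we choose $\ell$. The nonempty convex set $\{(\gamma(F),t):\gamma\in\mathcal S,\ t\ge I(\gamma)\}$ is disjoint from the open convex set $\{(v,t):t<\alpha-L\,\mathrm{dist}(v,K')\}$. A separating hyperplane cannot be vertical, since the second set projects onto the whole space. It is therefore the graph of a continuous affine $\ell$, with $\ell\ge\alpha$ on $K'$ and $\gamma^1(g)\le I(\gamma)$ on $\mathcal S$.

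Write $T=e^gP$. Letting $N\to\infty$ in (7) gives $\nu T^n\mathbb I_D\le e^c$ for all $n$. For $s_j\uparrow1$, let $h_j$ be the multiple of $\sum_{n\ge0}s_j^nT^n\mathbb I_D$ with $\nu(h_j)=1$. Then $s_jTh_j\le h_j$, and on $D$ we have $h_j\ge s_j^mT^mh_j\ge s_j^me^{-c}$. By Fatou's lemma, $h=\liminf_jh_j$ satisfies
$$Th\le h,\qquad\nu(h)\le1,\qquad h\ge e^{-c}\mathbb I_D.$$
Irreducibility gives $h>0$ everywhere. Iterating $h\ge Th$ and using the minorization on $B$ gives $h_B>0$. Finally, (6) follows by summing (5) along the path. $\square$

PROOF OF THEOREM 2.1. Suppose that $K$ contains the ball of radius $\eta$ around $\gamma_0(F)$. If $\mathrm{dist}(\gamma(F),K)<t$, then $(\eta\gamma+t\gamma_0)/(\eta+t)$ has its mean in $K$. Hence
$$I(\gamma)+\eta^{-1}I(\gamma_0)\,\mathrm{dist}(\gamma(F),K)\ge I_K,\qquad\gamma\in\mathcal S.\tag{8}$$
Proposition 2.4 with $\alpha=I_K$ gives $h$ and (ii), and Lemma 2.3 gives (i).

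For the lower bound, mix the loop measures constructed above with $g=0$, over all integers $n,N$ with $Z>0$. If the weights are positive and decrease fast enough, the mixture $\gamma_1$ belongs to $\mathcal S$. Suppose $\gamma_1(A)=0$. Then $\mathsf P_\nu\{(\Phi_k,\Phi_{k+1})\in A,\ \Phi_n\in D\}=0$ for all $k<n$, and irreducibility gives $(\psi\odot P)(A)=0$. So $\gamma_1$ is equivalent to $\psi\odot P$.

Mixing a near-minimizer with small multiples of $\gamma_0$ and $\gamma_1$, we obtain $\gamma\in\mathcal S$ equivalent to $\psi\odot P$, with $\gamma(F)$ interior to $K$ and $I(\gamma)<I_K+\epsilon$. Write $\gamma=\gamma^1\odot\tilde P$, where the rows of $\tilde P$ are equivalent to those of $P$.

For a.e. $x$, the ergodic theorem shows that, under $\tilde{\mathsf P}_x$, the averages $\Gamma_n(F)$ tend to $\gamma(F)$ and the normalized log-likelihood ratio tends to $I(\gamma)$. Also $\tilde P^n(x,B)\to\gamma^1(B)>0$. Changing measure gives, for each neighborhood $O$ of $\gamma(F)$ and all large $n$,
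$$\mathsf P_x\{\Gamma_n(F)\in O,\ \Phi_n\in B\}\ge e^{-n(I_K+2\epsilon)}.\tag{9}$$
This proves the limit in (iii). By (6), inequality (2) holds with $\Delta_n=-\log\mathsf P_x(\mathcal E_n)-nI_K+\log(h(x)/h_B)$. $\square$

### B. The Conditioned Chain at a Typical Time

Call a sequence $\gamma_j\in\mathcal S$ *minimizing* if $I(\gamma_j)\to I_K$ and $\mathrm{dist}(\gamma_j(F),K)\to0$. Say that it *escapes* if there are sets $N_j$ with $\psi(N_j)\to0$ and $\gamma_j^1(N_j)\to1$.

Let $\pi^*$ be the invariant probability measure of $P^*$, with $\pi^*=0$ if there is none. Signed measures tend to zero *locally* if their total variation on each small set of $P^*$ tends to zero. By Lemma 2.2, these sets can have $\psi$-measure arbitrarily close to one.

**Theorem 2.5:** Assume (A).

(i) For every minimizing sequence there are $p_j\in[0,1]$ such that $\gamma_j^1-p_j\pi^*\to0$ locally. We take $p_j=0$ if $\pi^*=0$.

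(ii) Let $p_-$ and $p_+$ be the infimum and supremum of the limit points of $(p_j)$, over all minimizing sequences. Then $p_->0$ if and only if no minimizing sequence escapes. If $p_+>0$, then $P^*$ is the only kernel satisfying (1), up to a null set of states.

(iii) Let $J$ be uniform on $\{0,\dots,n-1\}$ and independent of the chain, and let $\mu_n$ be the law of $\Phi_J$ under $\mathsf Q_{n,x}$. For a.e. $x$ and every $k$, the law of $(\Phi_J,\dots,\Phi_{J+k})$ is within $L^1$ distance
$$\sqrt{2k\Delta_n/n}+2k/n\tag{10}$$
of that of the $P^*$-chain started from $\mu_n$. Moreover, $\mu_n-p_n\pi^*\to0$ locally, for a sequence $p_n$ whose limit points lie in $[p_-,p_+]$. If $p_-=1$, then $\|\mu_n-\pi^*\|\to0$.

The proof uses two lemmas.

**Lemma 2.6:** If probability measures $\mu_j$ satisfy $\|\mu_j-\mu_jP^*\|\to0$, then $\mu_j-p_j\pi^*\to0$ locally, for some $p_j\in[0,1]$.

PROOF. Let $R=\sum_{k\ge1}2^{-k}P^{*k}$. Suppose that $P^{*m}(x,\cdot)\ge a\nu$ on $C$, where $\psi(C)>0$. Then $R\ge s\otimes\nu$ with $s=2^{-m}aR\mathbb I_C$. The function $s$ is positive everywhere. Since $s\ge2^{-k}P^{*k}s$ for all $k$, it is bounded away from zero on every small set.

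Put $U=\sum_{i\ge0}(R-s\otimes\nu)^i$ and $\sigma=\nu U$. Telescoping gives $Us\le1$. For $|f|\le s$ we have $\mu(f)=(\mu-\mu R)(Uf)+\mu(s)\sigma(f)$, and hence
$$\int s\,d|\mu_j-\mu_j(s)\sigma|\le\|\mu_j-\mu_jR\|\le2\|\mu_j-\mu_jP^*\|\to0.$$
If $\mu_j(s)\to0$, take $p_j=0$. Otherwise, any positive limit point $t$ of $\mu_j(s)$ satisfies $t\sigma(\mathsf X)\le1$ and $t\sigma(s)=t$. Thus $\sigma$ is finite, and $\sigma R=\sigma-\nu+\sigma(s)\nu=\sigma$. Since $2R=P^*+RP^*$, the measure $\sigma$ is $P^*$-invariant. Take $p_j=\min\{1,\mu_j(s)\sigma(\mathsf X)\}$. $\square$

**Lemma 2.7:** Let $f:\mathsf X\to[0,1]$ be measurable, and suppose that $\liminf_j\gamma_j^1(f)>t$ for every minimizing sequence. Then there is $c>0$ such that, for a.e. $x$ and all large $n$,
$$\mathsf P_x\{\mathrm{dist}(\Gamma_n(F),K)\le c,\ \Gamma_n(f)\le t,\ \Phi_n\in B\}\le e^{-n(I_K+c)}.$$

PROOF. For some $c>0$, the inequalities $\mathrm{dist}(\gamma(F),K)\le2c$ and $\gamma^1(f)\le t+c$ force $I(\gamma)\ge I_K+2c$. Otherwise, by (8), there would be a minimizing sequence violating the hypothesis. Apply Proposition 2.4 to the function $(F,f)$, using the maximum of the two norms, with
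$$K'=\{v:\mathrm{dist}(v,K)\le c\}\times(-\infty,t],\qquad\alpha=I_K+2c,\qquad L=\alpha/c.\qquad\square$$

PROOF OF THEOREM 2.5. (i) Lemma 2.3 gives $H(\gamma_j\|\gamma_j^1\odot P^*)\to0$. Pinsker's inequality then gives $\|\gamma_j^1-\gamma_j^1P^*\|\to0$, so Lemma 2.6 applies.

(ii) Fix a small set $C$ of $P^*$ with $\psi(C)>0$. If $\pi^*\ne0$, then $p_j=\gamma_j^1(C)/\pi^*(C)+o(1)$. By diagonal selection, $p_-=0$ exactly when some minimizing sequence has $p_j\to0$. This is equivalent to escape, since $\pi^*\ll\psi$ and small sets can have $\psi$-measure close to one.

If $p_+>0$, choose a minimizing sequence with $p_j\to p>0$. Mixing with vanishing multiples of $\gamma_0$, we may assume that $\gamma_j(F)\in K$. If another kernel $P'$ satisfies (1), Pinsker's inequality gives $\int\|P'(x,\cdot)-P^*(x,\cdot)\|\,\gamma_j^1(dx)\to0$. Local convergence then gives $P'=P^*$ a.e.

(iii) By (2) and the chain rule, the $n$ one-step conditional relative entropies of $\mathsf Q_{n,x}$ with respect to $P^*$ sum to at most $\Delta_n$. Each step belongs to at most $k$ windows of length $k$, and at most $k$ windows extend past time $n$. Convexity and Pinsker's inequality give (10).

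The case $k=1$ shows that $\|\mu_n-\mu_nP^*\|\to0$, so Lemma 2.6 applies. Lemma 2.7 with $f=\mathbb I_C$ and $f=1-\mathbb I_C$, together with Theorem 2.1(iii), places the limit points of $\mu_n(C)$ in $[p_-\pi^*(C),p_+\pi^*(C)]$. Finally, local convergence to a probability measure $\pi^*\ll\psi$ implies convergence in $L^1$. $\square$

## III. CONDITIONAL LIMITS AND SCREENING

Section III-A shows that partial escape occurs in a very simple sampler. Section III-B gives conditions that rule out complete escape, and Section III-C contains the main theorem.

### A. A Sampler That Gets Stuck

Let $\pi$ have density $3(1-x)^2$ on $\mathsf X=[0,1)$. At each step the chain draws a fresh state from $\pi$ with probability $a\in(0,1)$, and otherwise stays where it is. Take $F(x)=x$, $B=\mathsf X$ and $K=[r,\infty)$.

Put $h(x)=(e^{\theta(1-x)}-1)^{-1}$, with $\theta>0$ chosen so that $\pi(h)=(1-a)/a$. Then $e^gPh=h$ for $g(x)=\theta(x-1)-\log(1-a)$. The kernel $P^h$ is reversible with respect to the finite measure $h(1+h)\pi$. Let $\pi_h$ be its normalization, and $r_c<1$ the mean of $\pi_h$.

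Suppose that $r_c<r<1$, and put $p=(1-r)/(1-r_c)$. Lemma 2.3 gives $I_K\ge g(r)$. For the reverse inequality, mix $\pi_h\odot P^h$, with weight $p$, and the law of $(Y,Y)$, where $Y$ is uniform on $[1-1/j,1)$. The mixture has $I\le g(r)$, and its mean tends to $r$. By (8), $I_K=g(r)$.

This minimizing sequence does not escape, so $P^*=P^h$ a.e. by uniqueness. Each interval $[0,t]$, $t<1$, is small for $P^h$, so lost mass can only move toward $1$. By Lemma 2.3, the mean of every minimizing sequence tends to $r$. It follows that $p_-=p_+=p$.

The conditioned chain therefore spends a fraction $p$ of its time in the stationary regime of $P^h$, and the rest near the endpoint $1$. The infimum $I_K$ is not attained. The projection is the same for all $r\in(r_c,1)$, and its mean $r_c$ violates the constraint. Theorem 3.2 shows that it still governs the initial steps.

### B. Criteria for the Absence of Complete Escape

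Suppose that $P^{n_0}(x,\cdot)\ge a_0\varrho$ for $x\in S$, where $\varrho$ is a probability measure and $0<a_0<1$. Put
$$\lambda=-n_0^{-1}\log(1-a_0).$$
Call $f\ge0$ a *screen at level* $u>0$ if $f=\ell_0(F)$ for a continuous affine $\ell_0$ with $\ell_0\le u$ on $K$. The test in the shadow function criterion of [10] provides a screen, after adding a constant to the shadow function.

**Proposition 3.1:** Under (A), each of the following implies $p_->0$.

(a) *Doeblin chains:* $S=\mathsf X$ and $I_K<\lambda$.

(b) *Geometric drift:* $PV\le(1-\delta)V+b\mathbb I_S$ for some $V:\mathsf X\to[1,\infty)$, $\delta\in(0,1)$ and $b>0$, and
$$I_K<\frac{\alpha\lambda}{\alpha+\log(1+b)+\lambda},\qquad\alpha:=-\log(1-\delta).$$

(c) *Screening:* there is a screen $f$ at level $u$ with $\{f\le2u\}\subset S$, and $I_K<\lambda/2$.

(d) *Screening with dominated transitions:* there is a screen $f$ such that, for each $t$, the measures $\{P(x,\cdot):f(x)\le t\}$ are uniformly absolutely continuous with respect to $\psi$. In this case $p_-=1$, whatever the value of $I_K$.

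PROOF. Suppose that a minimizing sequence escapes along sets $N_j$, and that $\liminf_j\gamma_j^1(S)\ge\beta>0$. Then $\psi(S)>0$, so $\varrho\ll\psi$. For the stationary Markov chain with pair law $\gamma_j$, the law of $(\Phi_0,\Phi_{n_0})$ has relative entropy at most $n_0I(\gamma_j)$ with respect to $\gamma_j^1\odot P^{n_0}$. Apply the variational inequality for relative entropy, conditionally on $x$, to the function $-t\,\mathbb I\{x\in S,\ y\notin N_j\}$. This gives
$$n_0I(\gamma_j)\ge-t\gamma_j^1(N_j^c)-\gamma_j^1(S)\log\big[1-a_0\varrho(N_j^c)(1-e^{-t})\big].$$
Letting $j\to\infty$ and then $t\to\infty$, we get $I_K\ge\beta\lambda$.

This contradicts (a), where $\beta=1$, and (c), where Markov's inequality gives $\beta=1/2$. In (b), $V$ is subinvariant for $\alpha-(\alpha+\log(1+b))\mathbb I_S$. Lemma 2.3 then allows $\beta=(\alpha-I_K)/(\alpha+\log(1+b))$, which again gives a contradiction.

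For (d), the entropy inequality gives, for any set $N$ of small $\psi$-measure,
$$\gamma_j^1(N)\le\gamma_j^1\{f>t\}+\gamma_j(\{f\le t\}\times N)\le\frac{u+o(1)}t+\frac{I(\gamma_j)+\log2}{-\log\sup_{f(x)\le t}P(x,N)}.$$
Choose $t$ large, and then let $N$ be the complement of a small set of $P^*$ with $\psi(N)$ sufficiently small. It follows that $p_j\to1$. $\square$

### C. The Conditional Limit Theorem

**Theorem 3.2:** Let $P$ be $\psi$-irreducible and aperiodic, let $F=(F_1,\dots,F_d)$ be measurable, and let
$$\mathcal E_n=\{\Gamma_n(F_j)\ge r_j\text{ for all }j,\ \Phi_n\in B\}.$$
Assume (A), and assume that no minimizing sequence escapes. Then $P^*$ has an invariant probability measure, and for every $k$,
$$\int\big\|\mathsf Q_{n,x}\{(\Phi_0,\dots,\Phi_k)\in\cdot\}-\mathsf P_x^*\{(\Phi_0,\dots,\Phi_k)\in\cdot\}\big\|\,\psi(dx)\to0.$$
In particular, the convergence holds from every state $x$ with $\psi\{x\}>0$.

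**Corollary 3.3:** Suppose that $P$ satisfies the drift inequality in Proposition 3.1(b), with invariant law $\pi$. Let $F\in L^1(\pi)$ be real-valued, with $\gamma_0(F)>\pi(F)$ for some $\gamma_0\in\mathcal S$. Let $B$ be $F$-small with $\psi(B)>0$. Then the conclusion of Theorem 3.2 holds for $r=\pi(F)+\epsilon$, for all sufficiently small $\epsilon>0$.

Indeed, mixing $\pi\odot P$ with $\gamma_0$ shows that $I_K\to0$ as $\epsilon\to0$.

*Remarks.*

1) If $I_K=0$ in the corollary, then $P$ itself satisfies (1), so $P^*=P$. In this subexponential situation, which motivated screening in [10], an erroneous run begins just like a typical one.

2) The hypothesis on escape cannot be dropped, even for positive recurrent chains. Let $l_1=2$ and $l_{j+1}=2^{l_j}$. From state $0$, let the chain stay put with probability $1/2$, or enter a deterministic loop of length $l_j$ with probability proportional to $l_j^{-3}$. Take $F=\mathbb I\{x\ne0\}$, $B=\{0\}$ and $\pi(F)<r<1$, so that (A) holds.

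   Start at $0$ and let $n=l_j$. The $j$th loop realizes $\mathcal E_n$ with probability of order $n^{-3}$. Every other realization consists of at least $n/\log_2n$ cycles of length at most $\log_2n$. Hoeffding's inequality for the truncated cycle sums of $F-r$ shows that these have total probability $o(n^{-3})$. So the first step enters the $j$th loop with conditional probability tending to one, and its law has no limit.

3) We do not claim that the hypothesis is necessary. On uncountable alphabets we obtain convergence in measure over $x$, and do not claim it almost everywhere.

PROOF OF THEOREM 3.2. The proof has four steps. Step 1 is a version of the lattice reduction of Markov renewal theory [18]. Step 2 develops an idea from the ratio limit theorems of Kingman and Orey [9] and Stone [19]: a fixed change in a path costs almost nothing if it can be made in order $n$ places.

Replace $F$ by $F-r$, so that $K=[0,\infty)^d$. Use the maximum norm, and write
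$$I=I_K,\qquad\mathbf 1=(1,\dots,1),\qquad S_n=n\Gamma_n(F),\qquad Z_n=(n,S_n).$$
Since $p_->0$, we have $\pi^*\ne0$.

An affine function that is at least $I$ on $K$ has the form $\theta\cdot v+c$ with $\theta\ge0$ and $c\ge I$. Thus the function $h$ of Theorem 2.1 is subinvariant for $g=\theta\cdot F+I$. Along a minimizing sequence, Lemma 2.3 gives $\gamma_j^1(\chi)\to0$, so $\chi=0$ a.e. by local convergence. Put $\Lambda(t,v)=tI+\theta\cdot v$. For a.e. $y$, the $n$-step likelihood ratio is then
$$\frac{d\mathsf P_y^*}{d\mathsf P_y}=e^{\Lambda(Z_n)}\frac{h(\Phi_n)}{h(y)}.\tag{11}$$

For $A\subset\mathbb Z\times\mathbb R^d$ and $z=(t,w)$, define
$$U_y(A)=\sum_{n\geq1}\mathsf P_y\{Z_n\in A,\ \Phi_n\in B\},\qquad\varphi_n(y,z)=U_y(K_n-z),$$
where $K_n=\{n\}\times K$. Thus $\varphi_n(y,z)$ is the probability of completing $\mathcal E_n$ from state $y$, at time $t$, with accumulated sum $w$. It is increasing in $w$. By (9), for a.e. $y$ and uniformly over bounded $z$,
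$$\varphi_n(y,z)\ge e^{-nI-o(n)}.\tag{12}$$
Below, "eventually" means for a.e. $y$ and all $n\ge n_1(y)$, where $n_1$ is measurable.

*Step 1: The group of available changes.* A *block* is a path $\beta=(x_0,\dots,x_t)$ with $t\ge1$. Its increment is $\xi(\beta)=(t,\sum_{i<t}F(x_i))$. Let $\mathcal R(x,\cdot)$ be the law of the block obtained by running $P^*$ from $x$ for an independent time $t$, chosen with probability $2^{-t}$. Let $\kappa(\cdot\mid x,y)$ be a jointly measurable conditional law of this block given its last state $y$.

Draw $x\sim\psi$, then $\beta\sim\mathcal R(x,\cdot)$, and then a conditionally independent block $\beta'$ from $\kappa$ with the same endpoints. The support $\Sigma$ of $\xi(\beta')-\xi(\beta)$ is symmetric. Let $\mathbb G$ be the closed subgroup of $\mathbb Z\times\mathbb R^d$ that it generates. We claim that, for some measurable $u:\mathsf X\to\mathbb R^d$,
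$$\big(1,\ F(x)+u(x')-u(x)\big)\in\mathbb G\quad\text{for }\psi\odot P\text{-a.e. }(x,x').\tag{13}$$

Conditionally independent copies of $\xi(\beta)$ agree modulo $\mathbb G$. Hence the class of $\xi(\beta)$ is a.s. a measurable function $\omega(x,y)$ of the endpoints. Prefixing one step to a block gives a law that is absolutely continuous with respect to the block law. Together with $\psi P\ll\psi$, this shows that
$$\omega(x,y)=(1,F(x))+\omega(x',y)\pmod{\mathbb G}$$
almost surely, when $(x,x')\sim\psi\odot P^*$ and $y$ ends a block started at $x'$. The conditional law of $y$ dominates $\psi$. By Fubini's theorem we can therefore fix one $y$ for which the identity holds for a.e. $(x,x')$. Choose a measurable representative $(u_0(x),u(x))$ of $\omega(x,y)$.

For a.e. $x$, the integer $n+u_0(\Phi_n)-u_0(x)$ then lies a.s. in the projection of $\mathbb G$ on $\mathbb Z$. Some level set of $u_0$ has positive $\psi$-measure, so it is reached with positive probability at each of two consecutive times. Hence $\mathbb G$ contains an element $(1,v_1)$. Replacing $u$ by $u-u_0v_1$ gives (13).

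*Step 2: Switching one block.* Put $\mathbb G_\epsilon=\{v\in\mathbb G:|v|<\epsilon\}$. We claim that, for $v\in\mathbb G$, $\epsilon\in(0,1)$ and $L>0$, there is $c>0$ such that, eventually,
$$U_y(A)\le e^{\Lambda(v)+\epsilon}\,U_y(A+v+\mathbb G_\epsilon)+e^{-n(I+c)}\tag{14}$$
for all $\sigma$-compact $A\subset\{n\}\times[-L,\infty)^d$. The set of $v\in\mathbb G$ for which this holds for all $\epsilon,L$ is closed under sums and limits. It is therefore enough to treat $v\in\Sigma$.

Choose $\eta\in(0,\epsilon)$ such that $|\Lambda|\le\epsilon/2$ on $\mathbb G_\eta$, and put $O=v+\mathbb G_\eta$. For a block $\beta$ with endpoints $x,x'$, define
$$\rho_\pm(\beta)=\kappa\big(\{\beta':\xi(\beta')-\xi(\beta)\in\pm O\}\mid x,x'\big).$$
By symmetry, $\rho_+$ and $\rho_-$ have the same mean $f(x)$ under $\mathcal R(x,\cdot)$. Since $v\in\Sigma$, we have $\psi(f)>0$.

Mark time $0$, and mark each later time independently with probability $1/2$. The marks cut the chain into blocks. Let $\mathsf M_y$ and $\mathsf M_y^*$ be the sums, over $N\ge1$, of the laws of the first $N$ blocks under $P$ and $P^*$. A sequence of blocks $\zeta$ has a total increment $Z(\zeta)$, and
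$$U_y(A)=2\,\mathsf M_y\{Z\in A,\ \text{last state in }B\}.$$
Let $r_\pm(\zeta)$ be the sum of $\rho_\pm$ over the blocks of $\zeta$.

Under $P^*$, each of $r_\pm$ differs from the sum of $f$ over the starting states of the blocks by a martingale with bounded increments. On sequences of total length $n$, this sum differs in turn from $n\Gamma_n(f)/2$ by another such martingale and a bounded term. By the maximal Azuma inequality, for each $\eta'>0$, the sequences of length $n$ with
$$\max_\pm|r_\pm-n\Gamma_n(f)/2|>\eta'n$$
have exponentially small $\mathsf M_y^*$-measure. On the sequences counted by $U_y(A)$, formula (11) gives $d\mathsf M_y/d\mathsf M_y^*\le e^{-nI+L\theta\cdot\mathbf 1}h(y)/h_B$.

Next choose a small set $C$ of $P^*$ with $\pi^*(f\mathbb I_C)>0$. Lemma 2.7 applies with any positive $t<p_-\pi^*(f\mathbb I_C)$, so we can also discard the sequences with $\Gamma_n(f)\le t$. Take $\eta'$ small compared with $t\epsilon$. Then, eventually, outside a set of $\mathsf M_y$-measure $\frac12e^{-n(I+c)}$, the sequences counted by $U_y(A)$ satisfy
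$$r_-+1\le e^{\epsilon/2}r_+.$$
Call these sequences *good*.

Let $\sigma_\pm(\zeta,d\zeta')$ be the sum, over the blocks of $\zeta$, of the kernels that resample that block from $\kappa$, restricted to changes of increment in $\pm O$. Its total mass is $r_\pm(\zeta)$. Under $\mathsf M_y^*$, the blocks are independent given their number and endpoints, so resampling is reversible. By (11),
$$\mathsf M_y(d\zeta)\,\sigma_+(\zeta,d\zeta')=e^{\Lambda(Z(\zeta')-Z(\zeta))}\,\mathsf M_y(d\zeta')\,\sigma_-(\zeta',d\zeta).$$
A switch keeps the last state and changes $r_-$ by at most one. So if $\zeta$ is good, then $r_-(\zeta')\le e^{\epsilon/2}r_+(\zeta)$. Consequently,
$$\begin{aligned}\mathsf M_y(\text{good})&\le e^{\epsilon/2}\int_{\text{good}}\mathsf M_y(d\zeta)\int\frac{\sigma_+(\zeta,d\zeta')}{r_-(\zeta')}\\&\le e^{\Lambda(v)+\epsilon}\,\mathsf M_y\{Z\in A+O,\ \text{last state in }B\}.\end{aligned}$$
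This proves (14).

*Step 3: A ratio limit theorem.* We first show that for each $L$ there is a constant $C_L$, independent of $y$, such that eventually
$$\varphi_n(y,(0,L\mathbf 1))\le C_L\,\varphi_n(y,(0,-L\mathbf 1)).\tag{15}$$
Let $\mathbb H=\{w:(0,w)\in\mathbb G\}$, and let $W$ be its linear span. Put $v_0=\gamma_0(F)$ and $\delta=\frac13\min_jv_{0,j}>0$. By (13) and (4), a linear functional vanishing on $W$ takes the same value at $\gamma(F)$ for all $\gamma\in\mathcal S$. Thus $\gamma(F)\in v_0+W$ on $\mathcal S$. Applying Proposition 2.4 to finitely many half-spaces at positive distance from $v_0+W$, we obtain, eventually,
$$\mathsf P_y\{\mathrm{dist}(S_n/n,\ v_0+W)\ge\delta,\ \Phi_n\in B\}\le e^{-n(I+1)}.$$

For a path on which this distance is less than $\delta$, let $J=\{j:S_{n,j}\le\delta n\}$. Subtracting from $v_0$ a point of $v_0+W$ within $\delta$ of $S_n/n$, we get a vector of $W$ whose coordinates in $J$ are positive. Every point of $W$ is within a fixed distance of $\mathbb H$. Hence some $w_J\in\mathbb H$ has all its coordinates in $J$ at least $2L+1$. For large $n$, adding $(0,w_J)+\mathbb G_{1/2}$ to
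$$\{n\}\times\{v\ge-L\mathbf 1:\ v_j>\delta n\text{ for }j\notin J\}$$
gives a subset of $\{n\}\times[L,\infty)^d$. Sum (14) over the finitely many sets $J$ that arise, and absorb the error terms using (12). This gives (15).

Next we show that, uniformly over bounded $z=(t,w)$ and for each small $\epsilon$, eventually
$$U_y(K_n-z+\mathbb G_\epsilon)\le(1+C\epsilon)\,\varphi_n(y,z),\tag{16}$$
where $C$ does not depend on $\epsilon$ or $y$. Near the origin, the closed group $\mathbb H$ coincides with a linear subspace $W_0\subset\mathbb H$. So the points added to $K_n-z$ lie in the slabs
$$T_j=\{n-t\}\times\{v:\ v+w\ge-\epsilon\mathbf 1,\ v_j+w_j<0\},$$
where $j$ ranges over the coordinates that do not vanish on $W_0$.

For such a $j$, choose $q\in W_0$ with $q_j=1$. The sets $T_j+(0,4i\epsilon q)+\mathbb G_\epsilon$, for integers $0\le i\le1/\epsilon$, are disjoint. They all lie in $K_n-(t,w+(4|q|+2)\mathbf 1)$. Summing (14) over $i$ and using (12) and (15) gives $\epsilon^{-1}U_y(T_j)\le C'\varphi_n(y,z)$. This proves (16).

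Now apply (14) to $A=K_n-z-v$. By (12) and (16), the upper limit of $\varphi_n(y,z+v)/\varphi_n(y,z)$ is at most $e^{\Lambda(v)}$. A finite $\epsilon$-net makes this uniform over bounded $v\in\mathbb G$. Replacing $(z,v)$ by $(z+v,-v)$ gives the reverse bound. Writing $\varphi_n^*(y,z)=e^{-\Lambda(z)}\varphi_n(y,z)/h(y)$, we have proved that
$$\frac{\varphi_n^*(y,z+v)}{\varphi_n^*(y,z)}\to1,\tag{17}$$
uniformly over bounded $z$ and bounded $v\in\mathbb G$.

Only countably many thresholds $n_1(y)$ have been used. All of them are bounded off a set of arbitrarily small $\psi$-measure. Off that set, (15) and (17) hold uniformly in $y$ as well.

*Step 4: The initial segment.* Fix $k$ and $\epsilon\in(0,1)$. Applying Lemma 2.2 to $P^*$ and shrinking the resulting set, choose $D$ with $\psi(D)\ge1-\epsilon$ such that:

- $u$ is bounded on $D$, and (15) and (17) are uniform on $D$;
- (11) holds for initial states in $D$, and (13) holds a.s. along paths started in $D$;
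- $(P_M^*)^m(x,\cdot)\ge a\nu$ on $D$, where $\nu=\psi(\cdot\mid D)$.

We use the usual splitting construction [16]. At the first visit to $D$ at or after time $k$, start a trial of $m$ steps. Suppose it begins at $x$ and ends at $y$, with $\|F\|\le M$ at its first $m$ states. Then declare success with probability $a\,[d\nu/d(P_M^*)^m(x,\cdot)](y)$, using independent randomization. In all other cases declare failure, and repeat at the next visit to $D$.

Let $\tau$ be the end of the first successful trial. For a.e. $x$, it is finite $\mathsf P_x^*$-a.s. Under $\mathsf P_x^*$, the state $\Phi_\tau$ has law $\nu$ and is independent of $(\tau,\Phi_0,\dots,\Phi_{\tau-m})$. Define
$$\mathcal O_L=\{\tau\le L,\ |S_{\tau-m}|\le L\},\qquad c_n(w)=\int\varphi_n^*(y,(0,w-u(y)))\,\nu(dy).$$
The integral is finite, since (11) gives $\varphi_n^*\le e^{-nI}/h_B$. Let $\mathsf Q^w_{n,x}$ denote $\mathsf P_x$ conditioned on $\{w+S_n\ge0,\ \Phi_n\in B\}$.

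On $\mathcal O_L$ the vector $Z_\tau$ is bounded. By (13), it is congruent to $(0,u(x)-u(\Phi_\tau))$ modulo $\mathbb G$. Let $\mathcal A$ be an event determined by $\Phi_0,\dots,\Phi_k$. The strong Markov property, (11) and (17) give
$$\begin{aligned}\varphi_n^*(x,(0,w))\,\mathsf Q^w_{n,x}(\mathcal A\cap\mathcal O_L)&=\mathsf E_x^*\big[\varphi_n^*(\Phi_\tau,(0,w)+Z_\tau);\ \mathcal A\cap\mathcal O_L\big]\\&=(1+o(1))\,\mathsf P_x^*(\mathcal A\cap\mathcal O_L)\,c_n(w+u(x)),\end{aligned}\tag{18}$$
uniformly in $\mathcal A$, in $x\in D$ and over bounded $w$. Take $w=0$. Conditionally on $\mathcal O_L$, the two laws in the theorem then merge in total variation. Their distance is therefore at most
$$2\,\mathsf Q_{n,x}(\mathcal O_L^c)+2\,\mathsf P_x^*(\mathcal O_L^c)+o(1).\tag{19}$$

It remains to control the first term. Choose $w_0$ such that $w(x):=w_0-u(x)\ge0$ on $D$. Apply (18) with $w=w(x)$ and $\mathcal A$ the sure event, and integrate over $\nu$. By the definition of $c_n$,
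$$\int\varphi_n^*(x,(0,w(x)))\,\mathsf Q^{w(x)}_{n,x}(\mathcal O_L^c)\,\nu(dx)=c_n(w_0)\big[\mathsf P_\nu^*(\mathcal O_L^c)+o(1)\big].$$
Formula (18) also gives $\varphi_n^*(x,(0,w(x)))\ge(1-o(1))\,\mathsf P_x^*(\mathcal O_L)\,c_n(w_0)$. Together these imply
$$\int\mathsf Q^{w(x)}_{n,x}(\mathcal O_L^c)\,\nu(dx)\le2\,\mathsf P_\nu^*(\mathcal O_L^c)+o(1).$$
Since $w(x)$ is nonnegative and bounded on $D$, inequality (15) gives $\mathsf Q_{n,x}\le C\,\mathsf Q^{w(x)}_{n,x}$ there for large $n$, with $C$ independent of $L$.

The $\nu$-integral of (19) is therefore at most $(4C+2)\,\mathsf P_\nu^*(\mathcal O_L^c)+o(1)$. Let $n\to\infty$ and then $L\to\infty$. The states outside $D$ contribute at most $2\epsilon$ to the integral in the theorem, and $\epsilon$ is arbitrary. $\square$

## REFERENCES

[1] J.R. Baxter, N.C. Jain, and S.R.S. Varadhan. Some familiar examples for which the large deviation principle does not hold. *Comm. Pure Appl. Math.*, 44:911–923, 1991.

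[2] E. Bolthausen and U. Schmock. On the maximum entropy principle for uniformly ergodic Markov chains. *Stochastic Process. Appl.*, 33:1–27, 1989.

[3] W. Bryc and A. Dembo. Large deviations and strong mixing. *Ann. Inst. H. Poincaré Probab. Statist.*, 32:549–569, 1996.

[4] R. Chetrite and H. Touchette. Nonequilibrium Markov processes conditioned on large deviations. *Ann. Henri Poincaré*, 16:2005–2057, 2015.

[5] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 12:768–793, 1984.

[6] I. Csiszár, T.M. Cover, and B.S. Choi. Conditional limit theorems under Markov conditioning. *IEEE Trans. Inform. Theory*, 33:788–801, 1987.

[7] A. de Acosta. *Large Deviations for Markov Chains*. Cambridge University Press, 2022.

[8] A. de Acosta and P. Ney. Large deviations for additive functionals of Markov chains. *Mem. Amer. Math. Soc.*, 228, 2014.

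[9] J.F.C. Kingman and S. Orey. Ratio limit theorems for Markov chains. *Proc. Amer. Math. Soc.*, 15:907–910, 1964.

[10] I. Kontoyiannis, L.A. Lastras-Montaño, and S.P. Meyn. Exponential bounds and stopping rules for MCMC and general Markov chains. In *Proc. Valuetools*, 2006.

[11] I. Kontoyiannis and S.P. Meyn. Spectral theory and limit theorems for geometrically ergodic Markov processes. *Ann. Appl. Probab.*, 13:304–362, 2003.

[12] I. Kontoyiannis and S.P. Meyn. Computable exponential bounds for screened estimation and simulation. *Ann. Appl. Probab.*, 18:1491–1518, 2008.

[13] A. Meda and P. Ney. The Gibbs conditioning principle for Markov chains. In *Perplexing Problems in Probability*. Birkhäuser, 1999.

[14] S.P. Meyn and R.L. Tweedie. *Markov Chains and Stochastic Stability*. Springer-Verlag, 1993.

[15] P. Ney and E. Nummelin. Markov additive processes I, II. *Ann. Probab.*, 15:561–609, 1987.

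[16] E. Nummelin. *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press, 1984.

[17] C. Schroeder. I-projection and conditional limit theorems for discrete parameter Markov processes. *Ann. Probab.*, 21:721–758, 1993.

[18] V.M. Shurenkov. On the theory of Markov renewal. *Theory Probab. Appl.*, 29:247–265, 1985.

[19] C. Stone. On local and ratio limit theorems. In *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, vol. II, 1967.
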